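\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\ssum}{\sideset{}{^*}\sum}
\allowdisplaybreaks

\title{Learning the Inverse Temperature of a Spin Glass under\\ Arbitrary, Unknown Hard Constraints using One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
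We study how to recover the inverse temperature $\beta$ of the Sherrington--Kirkpatrick model from its coupling matrix and one configuration, when the model is conditioned on a truncation set $S\subseteq\{\pm1\}^n$. Earlier one-sample results under hard constraints use the pseudolikelihood. They require that $S$ be known and that many single-spin flips of the sample stay in $S$. We show that Gaussian couplings make both requirements unnecessary. One quadratic form, computed in $O(n^2\log n)$ operations \emph{without any access to $S$}, recovers $\beta$ to within $n^{-c}$. This holds for every $S$ chosen independently of the couplings, at every constant temperature above the one at which the entropy per spin vanishes. If $S$ is known, maximum likelihood attains the rate $n^{-1/2}$ throughout this range, and no estimator attains that rate beyond it.

In particular, at any constant temperature and for large $k$, efficient estimation is possible under every $k$-SAT formula of degree at most $2^k/(ek)$, which is optimal up to a constant factor. This answers a question of Chauhan and Panageas. The proof turns the algebra of replica matrices into a quantitative statement at finite $n$, and shows that positive entropy makes the overlap matrix invertible in this algebra.
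\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The Ising model describes $n$ binary variables with pairwise interactions, and one number, the inverse temperature $\beta$, sets the strength of their dependence. Its best-known disordered version is the Sherrington--Kirkpatrick (SK) model, in which every pair interacts through an independent Gaussian coupling. A large interacting system can often be observed only once. Chatterjee \cite{Cha07} proved that one observation is enough: for a class of models that includes SK, maximizing the pseudolikelihood recovers $\beta$ to within $O(n^{-1/2})$ at every constant temperature.

Hard constraints change the problem. If configurations outside a set $S$ are forbidden, a spin contributes to the pseudolikelihood only when it is \emph{flippable}, meaning that reversing it does not leave $S$. The learner must know $S$ to identify these spins, and the analysis must show that there are many of them. This was done for product measures on the solutions of a $k$-SAT formula in which each variable occurs at most $d$ times \cite{GKK24,GGZ26}. Chauhan and Panageas \cite{CP25} then treated Ising models on graphs of maximum degree $\Delta=o(n^{1/6})$, assuming $|\beta|<B$ and $k\gtrsim e^{2B}\Delta^3\log(d^2k)$. They asked whether a random Hamiltonian such as that of the SK model, where $\Delta=n-1$, would ease the dependence on $\Delta$.

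We take up a stronger form of their question.
\begin{center}
\emph{When the couplings are random, does the learner need to know anything about the constraints?}
\end{center}

\subsection{Our Results}

We show that the learner needs no description of the constraints, provided that they leave the system some entropy. Let $A$ be a GOE matrix: it is symmetric, and its entries $A_{ij}\sim N(0,(1+\delta_{ij})/n)$, $i\le j$, are independent. For a nonzero weight function $\nu:\{\pm1\}^n\to[0,\infty)$, put
\begin{equation}\label{eq:model}
\mu(\sigma)=\mu_\beta(\sigma)=\frac{\nu(\sigma)e^{\beta H(\sigma)}}{Z},\qquad H(\sigma)=\tfrac12\sigma^\top A\sigma .
\end{equation}
The \emph{truncated SK model} is the case $\nu=\one_S$. A general $\nu$ can also contain external fields and further interactions of any order. The learner sees $A$ and one sample $\sigma\sim\mu$.

For a sequence of nonempty sets $S_n$, let $\mathsf h_n(\beta)=\E\Ent(\mu_\beta)/n$ be the expected Shannon entropy per spin. It is nonincreasing in $\beta>0$. The \emph{freezing point} is
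\[
\beta_f=\sup\{\beta>0:\ \liminf_n \mathsf h_n(\beta)>0\}\in[0,\infty],\qquad \sup\emptyset=0 .
\]

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:mle} and Corollary \ref{cor:threshold}]
Let $S_n$ be arbitrary, and consider the truncated SK model.
\begin{enumerate}
\item For $0<\beta<\beta_f$, an algorithm with no access to $S_n$ finds $\beta$ to within $n^{-c}$ in $O(n^2\log n)$ operations, with probability $1-o(1)$.
\item For $0<\beta<\beta_f$, the maximum likelihood estimator, which uses $S_n$, has error $O(n^{-1/2})$ in probability.
\item On an interval above $\beta_f$, no estimator has error $O(n^{-1/2})$ uniformly, even if it knows $S_n$.
\end{enumerate}
\end{theorem}

\begin{remark*}[Which sets are covered]
For every $B$ there is $\eta>0$ such that parts 1 and 2 apply, for $0<\beta\le B$, to \emph{all} sets with $|S|\ge e^{-\eta n}2^n$ (Corollary \ref{cor:sat}). These include error-correcting codes of high rate and linear distance. On such a code no spin is ever flippable, and even the pseudolikelihood built from blocks of $o(n)$ spins is constant in $\beta$.
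\end{remark*}

\begin{remark*}[$k$-SAT and lower bounds]
For $k\ge k_0(B)$ the result covers every $k$-SAT formula with $d\le 2^k/(ek)$. There are uniquely satisfiable formulas with $d=O(2^k/k)$ \cite{MP10}, and under these the sample says nothing about $\beta$. So the critical degree has order $2^k/k$ at every constant temperature. Product measures behave differently. For them Galanis, Goldberg and Zhang \cite{GGZ26} prove learnability when $d\le(1+e^{-B})^k/(ek)$, and show that for large $|\beta|$ learning fails exponentially far below $2^k/k$.
\end{remark*}

\subsection{Technical Overview}

Let $U_j$ be the Chebyshev polynomials of the second kind for $[-2,2]$. To a polynomial $p(z)=\sum_j p_jz^j$ we attach the statistic
\begin{equation}\label{eq:Q}
Q_p=\frac1n\sigma^\top A_p\sigma,\qquad A_p=\sum_{j\ge1}p_jU_{j-1}(A).
\end{equation}
Our estimator is $\hat\beta=-1/Q_p$, for a polynomial of degree $O(\log n)$ with $p(0)=1$.

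The following heuristic explains this choice; the proofs do not use it. Suppose the model obeys Parisi's ansatz \cite{MPV87}, and let $\zeta$ be the distribution function of the overlap of two samples. A replica calculation gives $Q_p\approx\int_0^1p'(\chi(x))\,dx$, where $\chi(x)=\beta\int_x^1\zeta$ is the response curve familiar from aging experiments \cite{FMPP98}. The set $S$ enters only through $\zeta$. Positive entropy keeps the overlap away from $1$, so that $\chi(x)=\beta(1-x)$ near $x=1$. If $p$ falls from $1$ to $0$ on this part of the curve and is flat afterwards, the integral is $-1/\beta$ whatever $\zeta$ is.

We cannot assume this ansatz for an arbitrary $S$, and we need polynomially small errors. The proof therefore takes another route. Conditionally on $\sigma$, the law of $A$ is strongly log-concave. This lets us split $S$ into a few cells, on each of which $1+\beta Q_p$ is close to a deterministic linear functional $L(p)$. It remains to find a $p$ with $p(0)=1$ that makes $L(p)$ small for every cell.

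Gaussian integration by parts shows that $L(p)$ is close to a matrix entry of $p$ applied to a low-rank perturbation of a symmetric operator. Near the origin the spectrum of this operator is real. The main step is to exclude the origin itself, by showing that multiplication by $z$ is bounded below in a suitable seminorm. To do so we penalize the projection of $\sigma$ on one fresh random direction. The penalty is too weak to change $L$. Because the entropy is positive, the penalized projection consists almost entirely of thermal noise, and integrating by parts in two ways gives the lower bound.

For maximum likelihood we show that $H(\sigma)$ is anticoncentrated at scale $\sqrt n$. Here we use a noisy observation, given which the couplings and the sample are independent.

\subsection{Related Work}

One-sample estimation without constraints was developed in \cite{Cha07,BM18,DDDK21,CSW24}, and with constraints in \cite{BR21,GKK24,GGZ26,CP25}. The closest work is \cite{CP25}. It allows worst-case signs on a sparse graph, whereas we use Gaussian couplings, so neither result contains the other. With many samples, truncated Boolean product measures can be learned under conditions on $S$ such as fatness \cite{FKT20}; see also \cite{CP26}. Gaussians can be learned under an unknown truncation of bounded complexity \cite{KTZ19}. We know of no earlier one-sample guarantee for unknown or unstructured truncation.

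Several of our tools have precedents. Log-concavity of the disorder given the spins is used in \cite{Ho26,EA26} to study free energies and overlaps, and the disorder around a Gibbs sample of a spherical model is studied in \cite{DS24}. Our product rule is a finite-$n$ form of the multiplication of replica matrices \cite{MPV87}, in the spirit of the identities of \cite{AC98,GG98}. Lemma \ref{lem:noise} relies on the near-Gaussianity of random projections \cite{DF84}. The noisy observation is built from the Gaussian channel of stochastic localization \cite{EM22}. Proposition \ref{prop:stable} uses the invariance behind Ruelle's cascades \cite{Rue87}.

\section{Preliminaries}

\subsection{Notation}

We fix $\alpha>0$ and $B\ge1$. The constants $C,c>0$ depend only on $\alpha$ and $B$ and may change from line to line, and $n$ is large in terms of $\alpha$ and $B$. Probabilities include the randomness of $A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Lipschitz constants in $A$ refer to $\|\cdot\|_F$. \emph{Replicas} $\sigma^1,\sigma^2,\dots$ are independent samples from the same realization of a random measure, and $R_{ab}=\sigma^a\cdot\sigma^b/n$. We use the standard bound $\Pr(\|A\|>3+t)\le e^{-cn(1+t)^2}$ for $t\ge0$. It gives $\|(1+\|A\|)^j\|_{16}\le C^j$ for $j=O(\log n)$.

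\subsection{Chebyshev Polynomials}

Set $U_{-1}=0$, $U_0=1$ and $U_{j+1}(x)=xU_j(x)-U_{j-1}(x)$, so that $|U_j(x)|\le(1+|x|)^j$. We abbreviate $U_j(A)$ to $U_j$. Differentiating $\sum_jt^jU_j=(1-tA+t^2)^{-1}$ in the direction of a symmetric matrix $X$ gives
\begin{equation}\label{eq:dU}
D_XU_j=\sum_{j_1+j_2=j-1}U_{j_1}XU_{j_2}.
\end{equation}
Let $\hat A$ be the Frobenius projection of $A$ onto the convex set $\{\|A\|\le3\}$. By \eqref{eq:dU}, for $\sigma,\tau\in\{\pm1\}^n$ the function $A\mapsto\sigma^\top U_j(\hat A)\tau/n$ is $8^j$-Lipschitz and bounded by $4^j$.

\subsection{Two Auxiliary Lemmas}

\begin{lemma}[Conditional concentration]\label{lem:conc}
Condition on $r\ge0$ replicas from \eqref{eq:model}. Then a $1$-Lipschitz function of $A$ differs from its conditional mean by more than $t$ with probability at most $2e^{-nt^2/4}$.
\end{lemma}
\begin{proof}
The conditional density is proportional to $\exp(-\frac n4\|A\|_F^2+\beta\sum_aH(\sigma^a)-r\log Z)$. Since $H$ is linear and $\log Z$ is convex in $A$, this density is $(n/2)$-strongly log-concave. The claim is the Bakry--\'Emery concentration inequality \cite{BGL14}.
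\end{proof}

We record one consequence. Let $|\beta|\le B$, and let $T$ be a fixed set with $\E\mu(T)\ge e^{-x}$, where $x\ge2$. The function $\log\mu(T)$ is $Bn$-Lipschitz, and $\mu(T)\ge e^{-x}/2$ with probability at least $e^{-x}/2$. The lemma with $r=0$ forces $\E\log\mu(T)\ge-2x-3B\sqrt{nx}$, and hence
\begin{equation}\label{eq:mass}
\Pr\bigl(\log\mu(T)<-2x-3B\sqrt{nx}-t\bigr)\le2e^{-t^2/(4B^2n)}.
\end{equation}

\begin{lemma}[Few configurations lie near a subspace]\label{lem:count}
There are $\epsilon,\gamma\in(0,1)$, depending only on $\alpha$, with the following property. Let $\phi(\sigma)=\sigma/\sqrt n$, or let $\phi(\sigma)=\sigma\sigma^\top/n$ with the Frobenius norm. For every linear subspace $V$ of dimension at most $\gamma n$, at most $e^{\alpha n/4}$ configurations satisfy $\dist(\phi(\sigma),V)^2\le\epsilon$.
\end{lemma}
\begin{proof}
In both cases $\phi(\sigma)$ is a unit vector and $\|\phi(\sigma)-\phi(\tau)\|^2\ge2(1-|\sigma\cdot\tau|/n)$. Take a $\sqrt\epsilon$-net of the unit ball of $V$ with at most $(3/\sqrt\epsilon)^{\gamma n}$ points. Each configuration in question is within $2\sqrt\epsilon$ of a net point. Two configurations near the same net point differ, up to a global sign, in at most $4\epsilon n$ coordinates. So the count is at most $2(3/\sqrt\epsilon)^{\gamma n}\sum_{i\le4\epsilon n}\binom ni$. Choose $\epsilon$ small, and then $\gamma$.
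\end{proof}

The constants $\epsilon$ and $\gamma$ are fixed from now on.

\section{Learning Truncated Spin Glasses}

\begin{assumption}\label{asmp}
In \eqref{eq:model}, $A$ is a GOE matrix, $\nu$ does not depend on $A$, and $1/B\le\beta\le B$.
\end{assumption}

\begin{remark*}[Assumptions]
The diagonal of $A$ does not affect $\mu$, so a learner who is not given it can sample it. The independence of $\nu$ and $A$ cannot simply be dropped. By pigeonholing, an adversary who sees $A$ can choose a set of density $n^{-3}$ on which $H$ varies by $O(\|A\|n^{-2})$, and the sample is then nearly uniform on this set for every $\beta\le B$.
\end{remark*}

\begin{theorem}[Main result]\label{thm:main}
For all $\alpha>0$ and $B\ge1$ there are a polynomial $\psi$ with rational coefficients and constants $c,c_1>0$ such that the following holds for all large $n$. Let $p=\psi^{\lfloor c_1\log n\rfloor}$ and $\hat\beta=-1/Q_p$, with $\hat\beta=1$ if $Q_p=0$. For every $\nu$ and $\beta$ satisfying Assumption \ref{asmp},
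\[
\Pr\Bigl[\,|\hat\beta-\beta|>n^{-c}\ \text{ and }\ \mu(\sigma)\le e^{-\alpha n}\Bigr]\le e^{-n^c}.
\]
\end{theorem}

\begin{remark*}[The algorithm]
Compute $v_0=\sigma$, $v_1=A\sigma$ and $v_{j+1}=Av_j-v_{j-1}$, and return $-n/\sum_{j\ge1}p_j\,\sigma\cdot v_{j-1}$. This takes $O(\log n)$ matrix--vector products. Without a condition on $\mu(\sigma)$, no estimator works for all $\nu$ (Proposition \ref{prop:stable}).
\end{remark*}

\begin{theorem}[Known constraints]\label{thm:mle}
Under Assumption \ref{asmp}, let $\hat\beta_{\rm ML}$ maximize $b\mapsto\mu_b(\sigma)$ over $[1/B,B]$. For all $t\ge2$,
\[
\Pr\Bigl[\,|\hat\beta_{\rm ML}-\beta|>t/\sqrt n\ \text{ and }\ \mu(\sigma)\le e^{-\alpha n}\Bigr]\le Ct^{-1/3}+e^{-cn}.
\]
\end{theorem}

Call an estimator \emph{$\sqrt n$-consistent on $I$} if $\lim_{t\to\infty}\limsup_n\sup_{\beta\in I}\Pr(|\hat\beta-\beta|>t/\sqrt n)=0$.

\begin{corollary}[The threshold is the freezing point]\label{cor:threshold}
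Let $\nu=\one_{S_n}$, and let $I$ be a compact interval of positive length.
\begin{enumerate}
\item If $I\subset(0,\beta_f)$, there are $\alpha$ and $B$ such that the estimator of Theorem \ref{thm:main} has error at most $n^{-c}$ with probability $1-o(1)$, uniformly on $I$. Moreover $\hat\beta_{\rm ML}$ is $\sqrt n$-consistent on $I$.
\item If $I\subset(\beta_f,\infty)$, no estimator is $\sqrt n$-consistent on $I$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Large sets and $k$-SAT]\label{cor:sat}
Let $\alpha=\frac12e^{-12B-1}$ and $\eta=(\alpha/(6B))^2$. If $\nu=\one_S$ and $|S|\ge e^{-\eta n}2^n$, then $\max_\sigma\mu(\sigma)\le e^{-\alpha n}$ with probability at least $1-e^{-cn}$, for each $\beta\in[1/B,B]$. The hypothesis holds for the solution set of every $k$-SAT formula with $k\ge\sqrt{2/\eta}$ and $d\le2^k/(ek)$.
\end{corollary}

The rest of this section proves Theorem \ref{thm:main} from four lemmas, which are established in Appendices \ref{app:road}--\ref{app:gap}. Theorem \ref{thm:mle} is proved in Appendix \ref{app:mle}, and the corollaries in Appendix \ref{app:appl}.

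\subsection{Roadmap for Proving Theorem \ref{thm:main}}\label{sec:road}

Let $h\sim N(0,I_n)$ be independent of $A$, and write $h(\sigma)=h\cdot\sigma/\sqrt n$ and $h_a=h(\sigma^a)$. For a fixed set $T$ with $\nu(T)>0$ and for $s\ge0$, define the probability measure
\[
G_s(\sigma)\ \propto\ \mu(\sigma)\one_T(\sigma)e^{-sh(\sigma)^2/2}.
\]
Given $h$, this is again a model of the form \eqref{eq:model}. Let $\langle\cdot\rangle_s$ be the average over its replicas, and let $\E_s=\E\langle\cdot\rangle_s$. We use only the two values $s=0$ and $s=s_*:=10^3\epsilon^{-5/2}$.

\begin{lemma}[Cells]\label{lem:cells}
There are a set $\Bad$ of pairs $(A,\sigma)$ and disjoint deterministic sets $T\subseteq\{\nu>0\}$, called cells, with the following properties.
\begin{enumerate}
\item[(a)] Except with probability $e^{-n^c}$, a sample with $\mu(\sigma)\le e^{-\alpha n}$ lies in a cell and has $(A,\sigma)\notin\Bad$.
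\item[(b)] Each cell $T$ has numbers $t_j$, $0\le j\le5\log n$, with $|t_j|\le2\cdot8^j$, such that $|\sigma^\top U_j\sigma/n-t_j|\le2\cdot8^jn^{-1/8}$ whenever $\sigma\in T$ and $(A,\sigma)\notin\Bad$.
\item[(c)] For each cell and $s\in\{0,s_*\}$, we have $\E_s\one_\Bad(A,\sigma^1)\le e^{-n^{0.1}}$.
\item[(d)] For each cell, $\E\sup_VG_0\{\dist(\sigma/\sqrt n,V)^2\le\epsilon\}\le3e^{-n^{0.1}}$, where $V$ ranges over subspaces of dimension at most $\sqrt n$.
\end{enumerate}
\end{lemma}

Fix a cell $T$. Define a linear functional $L$ on polynomials by $L(1)=1$ and $L(z^{j+1})=\beta t_j$. For replica indices $a,b$ put
\[
u_p(a,b)=p(0)\delta_{ab}+\frac\beta n(\sigma^a)^\top A_p\sigma^b .
\]
Thus $u_1(a,b)=\delta_{ab}$, $u_z(a,b)=\beta R_{ab}$, and $u_p(1,1)=p(0)+\beta Q_p$. Part (b) says that $u_p(1,1)$ is close to $L(p)$.

\paragraph{Error convention.}
Fix an integer $1\le m\le\log n$. A real polynomial is \emph{tame} if its degree is at most $m$ and the absolute values of its coefficients sum to at most $e^m$. We write $X\lessapprox Y$ for $X\le Y+C^mn^{-c}$, and $X\approx Y$ if this holds in both directions. The constants do not depend on $m$, $\nu$ or the cell. The quantities we compare are at most $C^m$ in absolute value, so these relations survive products and square roots. Statements about tame polynomials are also applied to products of up to four of them, which only changes $C$.

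For an expression in $r$ replicas, write $\sum_i^*f(i)=f(1)+\dots+f(r)-rf(r+1)$. The weights add up to zero, as in the replica method. With this sum, the arrays $u_p$ multiply like matrices.

\begin{lemma}[Product rule]\label{lem:prod}
Let $s\in\{0,s_*\}$ and $a,b\le r\le2$. Let $F$ be a function of $(\sigma^1,\dots,\sigma^r,h)$ with $\E_sF^2\le3$. For tame $p$ and $q$,
\[
\E_s[Fu_{pq}(a,b)]\approx\E_s\Bigl[F\ssum_iu_p(a,i)u_q(i,b)\Bigr].
\]
Moreover, $\|u_p(1,1)-L(p)\|_4\approx0$ under $\E_s$.
\end{lemma}

Define the seminorms
\[
\omega(p)^2=\E_{s_*}u_p(1,2)^2,\qquad N(p)^2=L(p)^2+\omega(p)^2 .
\]
Applying the lemma with $r=1$, first with $F=1$ and then with $F=h_1^2$, gives
\begin{equation}\label{eq:omega}
L(pq)\approx L(p)L(q)-\E_{s_*}[u_p(1,2)u_q(1,2)],\qquad
\E_{s_*}[h_1^2u_p(1,2)^2]\approx\omega(p)^2\,\E_{s_*}h_1^2 .
\end{equation}
We will find a polynomial with $p(0)=1$ for which $N(p)$ is small.

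\subsection{Locating the Spectrum}\label{sec:spec}

For $0\le\delta\le1$, let
\[
\Omega=\{z\in\mathbb C:\ \operatorname{Re}z\ge\epsilon/(6B),\ |z|\le2B\},\qquad
\Omega_\delta=\Omega\cup\{|\operatorname{Re}z|\le5B,\ |\operatorname{Im}z|\le\delta\}.
\]

\begin{lemma}\label{lem:spec}
For tame $p$ and $0<\delta\le1$, we have $N(p)\lessapprox(C/\delta)\max_{\Omega_\delta}|p|$.
\end{lemma}

This is not yet enough, because $0\in\Omega_\delta$ and we need $p(0)=1$.

\subsection{A Gap at the Origin}\label{sec:gap}

The next lemma lets us multiply $p$ by a power of $z$ before applying Lemma \ref{lem:spec}.

\begin{lemma}\label{lem:gap}
There is $C_0=C_0(\alpha,B)\ge1$ such that $N(p)\lessapprox C_0N(zp)$ for all tame $p$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first construct $\psi$. Take a rational $0<\xi\le\epsilon/(24B^3)$. Then $|1-\xi z|<1$ on the compact set $\Omega$, so there is an integer $i$ for which $y(z)=1-(1-\xi z)^i$ satisfies $|y-1|\le1/2$ on $\Omega$. On $[-5B,5B]$ the polynomial $y$ is real and vanishes only at $0$. Hence $\operatorname{Re}(y^2)\ge|y|^2/2>0$ on $\Omega_0\setminus\{0\}$. Choose an integer $Y>\max_{\Omega_0}|y|^2$ and set $\psi_0=1-y^2/Y$. Then $\psi_0(0)=1$, and
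\[
|\psi_0|^2\le1-|y|^2/Y+|y|^4/Y^2<1\qquad\text{on }\Omega_0\setminus\{0\}.
\]
By compactness, a sufficiently high power $\psi$ of $\psi_0$ satisfies $C_0|z\psi(z)|\le1/4$ on $\Omega_0$. By continuity there is $\delta>0$ with $C_0|z\psi(z)|\le1/2$ on $\Omega_\delta$. Both $\psi$ and $\delta$ depend only on $\alpha$ and $B$.

Let $K=\lfloor c_1\log n\rfloor$ and $p=\psi^K$. Take $m=C_1K$, where the integer $C_1=C_1(\psi)$ is large enough to make $p,zp,\dots,z^Kp$ tame, and take $c_1\le1/C_1$. Apply Lemma \ref{lem:gap} $K$ times and then Lemma \ref{lem:spec}. For every cell,
\[
|L(p)|\le N(p)\le C_0^KN(z^Kp)+C^Kn^{-c}\le C2^{-K}+C^Kn^{-c}.
\]
The constants here do not depend on $c_1$. By Lemma \ref{lem:cells}(b), the same bound holds for $|1+\beta Q_p|$ whenever $\sigma$ lies in a cell and $(A,\sigma)\notin\Bad$. If $c_1$ is small enough, the bound is at most $n^{-c'}$ for some $c'>0$. In that case $|Q_p|\ge1/(2B)$ and $|\hat\beta-\beta|=|1+\beta Q_p|/|Q_p|\le2Bn^{-c'}$. Lemma \ref{lem:cells}(a) completes the proof.
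\end{proof}

\section*{Conclusion and Future Work}

For the truncated SK model, entropy decides whether the temperature can be learned from one sample at the parametric rate. Throughout the unfrozen phase it can also be learned efficiently, at a polynomial rate, with no knowledge of the constraints. Three questions remain. (i) Our exponent $c$ is small, and we do not claim that $\hat\beta_{\rm ML}$ can be computed efficiently. What is the best rate when $S$ is unknown? (ii) Does Theorem \ref{thm:main} hold for couplings with random signs, or on sparse expanders? (iii) For which known sets is consistent estimation, at a slower rate, possible in the frozen phase?

\appendix

\section{Omitted Proofs of Section \ref{sec:road}}\label{app:road}

We begin with two facts about the tilt. Let $W=\langle e^{-sh(\sigma)^2/2}\rangle_0\le1$. Jensen's inequality gives $W\ge e^{-s\langle h_1^2\rangle_0/2}$ and $\E e^{\langle h_1^2\rangle_0/4}\le\sqrt2$. Hence, for $s>0$,
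\begin{equation}\label{eq:W}
\Pr(W<t)\le\sqrt2\,t^{1/(2s)}.
\end{equation}
Also, reweighting by a decreasing function of $|h(\sigma)|$ can only lower the mean of an increasing function of $|h(\sigma)|$. So $\E_sh_1^2\le1$ and $\E_sh_1^4\le3$. In particular $F=h_1^2$ and $F=h_1h_2$ are allowed in Lemma \ref{lem:prod}.

\subsection{Proof of Lemma \ref{lem:cells}}

For $\nu(\sigma)>0$, the functions
\[
f_*=-\frac{\log\mu(\sigma)}{Bn},\qquad f_j=8^{-j}\,\frac{\sigma^\top U_j(\hat A)\sigma}{n}\quad(0\le j\le5\log n)
\]
are $1$-Lipschitz in $A$, and $|f_j|\le1$. Let $\Bad$ be the event that $\|A\|>3$ or that one of these functions differs from its conditional mean given $\sigma$ by more than $n^{-1/8}$. Lemma \ref{lem:conc} gives $\Pr(\Bad)\le e^{-n^{0.7}}$.

Consider the configurations with $B\,\E[f_*\mid\sigma]\ge0.9\alpha$. Outside $\Bad$ they include every $\sigma$ with $\mu(\sigma)\le e^{-\alpha n}$, and they all satisfy $\mu(\sigma)\le e^{-0.8\alpha n}$. Group them according to the values $\E[f_j\mid\sigma]$, rounded to multiples of $n^{-1/8}$. There are $e^{O(\log^2n)}$ groups. The cells are the groups with $\E\mu(T)\ge e^{-n^{0.1}}$, and $t_j$ is $8^j$ times the rounded value. The other groups have total probability at most $e^{O(\log^2n)-n^{0.1}}$. This proves (a) and (b).

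By \eqref{eq:mass}, a cell has $\mu(T)\ge e^{-n^{0.6}}$ except with probability $e^{-cn^{0.2}}$. By \eqref{eq:W}, the same is true of $W$. When both bounds hold, $G_s\le e^{2n^{0.6}}\mu$ pointwise. Therefore
\[
\E_s\one_\Bad\le2e^{-cn^{0.2}}+e^{2n^{0.6}-n^{0.7}},
\]
which proves (c). By Lemma \ref{lem:count}, the supremum in (d) is at most
\[
G_0\{\sigma:(A,\sigma)\in\Bad\}+\min\{1,\ e^{\alpha n/4}e^{-0.8\alpha n}/\mu(T)\}.
\]
Taking expectations proves (d). \qed

\subsection{Integration by Parts for Chebyshev Polynomials}

\begin{lemma}\label{lem:stein}
Let $s\in\{0,s_*\}$ and $b\le r$. Let the scalar $F$ and the vector $x$ be functions of $(\sigma^1,\dots,\sigma^r,h)$ with $\E_sF^2\le C^m$ and $\E_s\|x\|^4\le C$. For tame $p$,
\[
\E_s[F\,x^\top A_{zp}\sigma^b]\approx\E_s\Bigl[F\ssum_i(x\cdot\sigma^i)\,u_p(i,b)\Bigr].
\]
\end{lemma}
\begin{proof}
For $p=1$ the two sides are equal. By linearity it suffices to treat $p=z^{j+1}$, for which $A_p=U_j$ and $A_{zp}=U_{j+1}$.

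Let $X$ be an independent copy of $A$. Gaussian integration by parts reads $\E[A\,\Phi(A)]=\E[X\,D_X\Phi(A)]$ for matrix-valued $\Phi$. For a fixed matrix $M$ we have $\E[XMX]=((\tr M)I+M^\top)/n$, and also $\E[X\cdot\frac12\sigma^\top X\sigma]=\sigma\sigma^\top/n$. Take $\Phi=fU_j$ with $f$ a smooth scalar function that is bounded and has bounded gradient, and use \eqref{eq:dU}. The trace term with $j_1=0$ equals $fU_{j-1}$, which is what the Chebyshev recursion subtracts. We obtain
\begin{equation}\label{eq:ibp}
\E[fU_{j+1}]=\E[(D_Xf)XU_j]+\E[f\mathcal E_j],\qquad
\mathcal E_j=\frac1n\sum_{j_1+j_2=j-1}\bigl(\one_{j_1\ge1}\tr U_{j_1}+U_{j_1}\bigr)U_{j_2}.
\end{equation}

We claim that $\|\tr U_j\|_8\le C^j$ for $1\le j\le5\log n$. The gradient of $\tr U_j$ has Frobenius norm at most $j\sqrt n(1+\|A\|)^j$. So the Gaussian Poincar\'e inequality in $L^8$ gives $\|\tr U_j-\E\tr U_j\|_8\le C^j$. Put $e_j=|\E\tr U_j|$ for $j\ge1$, and $e_0=e_{-1}=0$. Taking $f=1$ and traces in \eqref{eq:ibp} gives
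\[
e_{j+1}\le e_{j-1}+\frac1n\sum_{j_1+j_2=j-1}e_{j_1}e_{j_2}+C^{j+1}.
\]
Since $j\le n$, induction gives $e_j\le C_2^j$ for a large constant $C_2$, and the claim follows. Hence $\|\mathcal E_j\|$ has $L^4$ norm at most $C^{j+1}/n$.

Now fix $h$ and the values of $\sigma^1,\dots,\sigma^r$, and take $f=\prod_{a\le r}G_s(\sigma^a)$. Then
\[
\E_X[(D_Xf)X]=\frac{\beta f}n\Bigl(\sum_{i\le r}\sigma^i(\sigma^i)^\top-r\langle\sigma\sigma^\top\rangle_s\Bigr).
\]
Multiply \eqref{eq:ibp} by $Fx^\top$ on the left and by $\sigma^b$ on the right, sum over the replicas, and average over $h$. This gives the stated identity with error $\E_s[Fx^\top\mathcal E_j\sigma^b]$. By H\"older's inequality the error is at most $C^mn^{-1/2}$ in absolute value.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prod}}

All norms are taken under $\E_s$. We have $\|u_p(a,b)\|_8\le C^m$. Parts (b) and (c) of Lemma \ref{lem:cells} therefore give $\|u_p(1,1)-L(p)\|_4\approx0$. Put $\bar u_p(a,a)=L(p)$. For $a\ne b$, evaluate $u_p(a,b)$ at $\hat A$ in place of $A$, and let $\bar u_p(a,b)$ be the conditional mean of the result given $(\sigma^a,\sigma^b,h)$. Lemma \ref{lem:conc} applies to $G_s$ for each fixed $h$. So, for all $a$ and $b$,
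\begin{equation}\label{eq:bar}
\|u_p(a,b)-\bar u_p(a,b)\|_4\approx0,\qquad|\bar u_p(a,b)|\le C^m,
\end{equation}
and $\bar u_p(a,b)$ is a function of the replicas and $h$ alone.

Lemma \ref{lem:stein} with $x=\beta\sigma^a/n$ gives, for $a,b\le r\le3$,
\begin{equation}\label{eq:step}
\E_s[Fu_{zp}(a,b)]\approx\E_s\Bigl[F\ssum_iu_z(a,i)u_p(i,b)\Bigr].
\end{equation}
This remains true when $F$ is multiplied by a factor $u_q(a',b')$ with $a',b'\le r$. Indeed, by \eqref{eq:bar} and H\"older's inequality we may replace that factor by $\bar u_q(a',b')$ on both sides.

Let $\mathcal S(p,q)$ be the right-hand side of the lemma. We show that $\mathcal S(zp,q)\approx\mathcal S(p,zq)$. In $\mathcal S(zp,q)$, expand $u_{zp}(a,i)=u_{zp}(i,a)$ by \eqref{eq:step}, using $r$ replicas when $i\le r$ and $r+1$ replicas when $i=r+1$. With $g(l,i)=u_p(a,l)u_z(l,i)u_q(i,b)$, the result is the expectation of $F$ times
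\[
\sum_{l,i\le r}g(l,i)-r\sum_{i\le r}g(r+1,i)-r\sum_{l\le r}g(l,r+1)-r\,g(r+1,r+1)+r(r+1)\,g(r+2,r+1).
\]
Expanding $u_{zq}$ in $\mathcal S(p,zq)$ gives the same expression, except that the last term contains $g(r+1,r+2)$. The two expectations agree because the replicas are exchangeable.

Moving one factor of $z$ at a time, we get $\mathcal S(z^i,z^j)\approx\mathcal S(1,z^{i+j})=\E_s[Fu_{z^{i+j}}(a,b)]$. The lemma follows by bilinearity. \qed

\section{Omitted Proofs of Section \ref{sec:spec} (Proof of Lemma \ref{lem:spec})}\label{app:spec}

We first work with $s=0$, so $h$ plays no role. Let $\mathcal H$ be the finite-dimensional space of functions of $(\sigma^1,\sigma^2)\in T^2$, with inner product $(f,g)=\E_0[fg]$. Let $R\in\mathcal H$ be the overlap $R_{12}$. Lemma \ref{lem:cells}(d), with $V$ the line through $\sigma^2$, gives $\E_0R_{12}^2\le1-\epsilon+o(1)$. Thus $\|R\|\le1-\epsilon/3$. Define an operator $M$ on $\mathcal H$ by
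\[
(f,Mg)=\E_0\bigl[f(\sigma^1,\sigma^2)\,R_{13}\,g(\sigma^3,\sigma^2)\bigr].
\]
Exchanging replicas $1$ and $3$ shows that $M$ is symmetric, and Cauchy--Schwarz gives $\|M\|\le1$.

Let $f_p=\bar u_p(1,2)\in\mathcal H$. Apply \eqref{eq:step} with $r=1$ and $F=1$, and then with $r=2$, $(a,b)=(1,2)$ and an arbitrary unit vector $F\in\mathcal H$. Together with \eqref{eq:bar}, this gives
\[
L(zp)\approx\beta\bigl(L(p)-(R,f_p)\bigr),\qquad
\bigl\|f_{zp}-\beta\bigl(f_p+L(p)R-2Mf_p\bigr)\bigr\|\approx0 .
\]
So multiplication by $z$ acts on the vector $(L(p),f_p)\in\R\oplus\mathcal H$, up to our usual error, as $\beta(I-\mathcal N)$, where
\[
\mathcal N=\begin{pmatrix}0&R^\top\\-R&2M\end{pmatrix},\qquad\|\mathcal N\|\le3 .
\]
Starting from $\mathbf e=(1,0)=(L(1),f_1)$ and iterating, we obtain
\begin{equation}\label{eq:op}
L(p)\approx\mathbf e^\top p\bigl(\beta(I-\mathcal N)\bigr)\mathbf e .
\end{equation}

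For nonreal $\lambda$, the Schur complement of the lower block of $\lambda-\mathcal N$ is
\[
D(\lambda)=\lambda+R^\top(\lambda-2M)^{-1}R .
\]
If $D(\lambda)\ne0$, then $\lambda-\mathcal N$ is invertible and $\mathbf e^\top(\lambda-\mathcal N)^{-1}\mathbf e=1/D(\lambda)$. With $t=\|(\lambda-2M)^{-1}R\|$, the symmetry of $M$ gives
\[
\operatorname{Im}D(\lambda)=(1-t^2)\operatorname{Im}\lambda,\qquad|D(\lambda)|\ge|\lambda|-t\|R\| .
\]
Suppose $|\lambda|\ge1-\epsilon/6$. If $t\le1+\epsilon/12$, the second relation gives $|D|\ge\epsilon/12$. Otherwise the first gives $|D|\ge\epsilon|\operatorname{Im}\lambda|/6$. In addition, $\|(\lambda-\mathcal N)^{-1}\|\le1$ whenever $|\lambda|\ge4$. It follows that all eigenvalues of $\mathcal N$ lie in the interior of
\[
\mathcal R=\{|\lambda|\le1-\epsilon/6\}\cup\{|\operatorname{Re}\lambda|\le4,\ |\operatorname{Im}\lambda|\le\delta/B\},
\]
and that $|\mathbf e^\top(\lambda-\mathcal N)^{-1}\mathbf e|\le C/\delta$ on $\partial\mathcal R$.

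The map $\lambda\mapsto\beta(1-\lambda)$ sends $\mathcal R$ into $\Omega_\delta$. Cauchy's formula on $\partial\mathcal R$ and \eqref{eq:op} give $|L(p)|\lessapprox(C/\delta)\max_{\Omega_\delta}|p|$. The same bound holds for $p^2$. By \eqref{eq:omega} we have $N(p)^2\approx2L(p)^2-L(p^2)$, and the lemma follows. \qed

\section{Omitted Proofs of Section \ref{sec:gap} (Proof of Lemma \ref{lem:gap})}\label{app:gap}

Throughout this appendix $s=s_*$, $\kappa=\E_sh_1^2$ and $\theta=\epsilon/(1+s\epsilon)$.

\subsection{The Penalized Projection is Mostly Thermal Noise}

\begin{lemma}\label{lem:noise}
We have $\kappa\le s^{-1}+\epsilon^{-5/2}s^{-2}+Cn^{-c}$. Moreover, if $f(a,b)=f(A,\sigma^a,\sigma^b)$ does not depend on $h$ and $|f|\le1$, then
\begin{equation}\label{eq:noise}
\E_s[h_1h_2f(1,3)f(2,3)]\le\E_s[(h_1^2-\theta)f(1,3)^2]+Cn^{-c}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $A$. The matrix $\langle\sigma\sigma^\top\rangle_0/n$ has trace one. Let $V$ be the span of its eigenvectors with eigenvalue above $n^{-1/2}$, so that $\dim V\le\sqrt n$. Put $\rho(\sigma)=\dist(\sigma/\sqrt n,V)^2$ and $\iota=G_0\{\rho<\epsilon\}$. Lemma \ref{lem:cells}(d) gives $\E\iota\le3e^{-n^{0.1}}$.

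Write $h=h'+h''$ with $h'\in V$ and $h''\perp V$, and let $\E''$ integrate over $h''$ alone. With $w=e^{-sh(\sigma)^2/2}$ and $\bar W=\E''W$, we compare the two averages
\[
\langle g\rangle_s=\frac{\langle gw\rangle_0}{W},\qquad[g]=\frac{\E''\langle gw\rangle_0}{\bar W}.
\]

\emph{Step 1: the averages are close.} Let $g=g_0(\sigma)h(\sigma)^j$, where $j\in\{0,1,2\}$, $|g_0|\le1$, and $g_0$ does not depend on $h$. The function $x^je^{-sx^2/2}$ is bounded and Lipschitz. So the derivative of $\langle gw\rangle_0$ with respect to $h$, along a unit vector $v\perp V$, has absolute value at most $C\langle(v\cdot\sigma)^2/n\rangle_0^{1/2}\le Cn^{-1/4}$. By the Gaussian Poincar\'e inequality, the variance of $\langle gw\rangle_0$ under $\E''$ is at most $Cn^{-1/2}$. This applies in particular to $W$.

Let $\mathcal G$ be the event that $W\ge n^{-0.01}$ and $\bar W\ge n^{-0.01}/2$. By \eqref{eq:W} and Chebyshev's inequality, $\Pr(\mathcal G^c)\le Cn^{-c}$. On $\mathcal G$ we have $|\langle g\rangle_s|,|[g]|\le Cn^{0.01}$ and $G_s\le n^{0.01}G_0$. The variance bound gives
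\begin{equation}\label{eq:close}
\E''\bigl(\one_{\mathcal G}\,|\langle g\rangle_s-[g]|\bigr)\le Cn^{0.02-1/4}.
\end{equation}

\emph{Step 2: the second average is explicit.} For fixed $A$ and $h'$, the bracket $[\cdot]$ is a probability average over $(\sigma,h'')$. Completing the square shows that, given $\sigma$, the variable $h(\sigma)$ is Gaussian with mean $h'(\sigma)/(1+s\rho)$ and variance $\rho/(1+s\rho)$. The marginal of $\sigma$ is proportional to
\[
G_0(\sigma)(1+s\rho)^{-1/2}e^{-y/2},\qquad y=\frac{s\,h'(\sigma)^2}{1+s\rho}.
\]

\emph{Step 3: proof of \eqref{eq:noise}.} For a configuration $\tau$, write $f_\tau=f(A,\cdot,\tau)$ and
\[
\Gamma_\tau=\langle h(\sigma)f_\tau\rangle_s^2-\langle h(\sigma)^2f_\tau^2\rangle_s+\theta\langle f_\tau^2\rangle_s .
\]
We must show that $\E\sum_\tau G_s(\tau)\Gamma_\tau\le Cn^{-c}$. Since $\Gamma_\tau\le1$, the event $\mathcal G^c$ contributes at most $Cn^{-c}$. Let $\bar\Gamma_\tau$ be the same expression with $[\cdot]$ in place of $\langle\cdot\rangle_s$. The law of total variance gives
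\[
[h(\sigma)^2f_\tau^2]-[h(\sigma)f_\tau]^2\ge\Bigl[f_\tau^2\frac{\rho}{1+s\rho}\Bigr]\ge\theta[f_\tau^2]-\iota/\bar W .
\]
So $\bar\Gamma_\tau\le2n^{0.01}\iota$ on $\mathcal G$. Finally, by Step 1,
\[
\E\Bigl(\one_{\mathcal G}\sum_\tau G_s(\tau)|\Gamma_\tau-\bar\Gamma_\tau|\Bigr)
\le n^{0.01}\,\E\sum_\tau G_0(\tau)\,\E''\bigl(\one_{\mathcal G}|\Gamma_\tau-\bar\Gamma_\tau|\bigr)\le Cn^{0.04-1/4}.
\]

\emph{Step 4: the bound on $\kappa$.} By \eqref{eq:close} and $\E_sh_1^4\le3$, we have $\kappa\le\E(\one_{\mathcal G}[h(\sigma)^2])+Cn^{-c}$. By Step 2,
\[
[h(\sigma)^2]\le\frac{C\iota}{\bar W}+\frac1s+\frac{[y\one_{\rho\ge\epsilon}]}{s^2\epsilon}.
\]
The last term vanishes if $\iota=1$. Otherwise let $G'$ be $G_0$ conditioned on $\rho\ge\epsilon$. On this set the factor $(1+s\rho)^{-1/2}$ varies by a ratio of at most $\epsilon^{-1/2}$. Since $e^{-y/2}$ is decreasing in $y$,
\[
[y\one_{\rho\ge\epsilon}]\le\epsilon^{-1/2}\frac{G'(ye^{-y/2})}{G'(e^{-y/2})}\le\epsilon^{-1/2}G'(y)\le\epsilon^{-3/2}G'\bigl(h'(\sigma)^2\bigr).
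\]
The measure $G'$ does not depend on $h$, so the right-hand side has expectation at most $\epsilon^{-3/2}$.
\end{proof}

Taking $f=1$ in \eqref{eq:noise} shows that $\kappa\ge\theta-Cn^{-c}$. Also $\theta\ge s^{-1}-\epsilon^{-1}s^{-2}$. Our choice $s=10^3\epsilon^{-5/2}$ therefore gives
\[
\frac1{2s}\le\kappa\le1,\qquad\kappa-\theta\le\frac{\kappa}{100}.
\]
Now take $f(a,b)=C^{-m}u_p(a,b)\one_{\|A\|\le3}$ in \eqref{eq:noise}. The event $\|A\|>3$ contributes a negligible error. Using \eqref{eq:omega} on the right-hand side, we get the first of the two bounds
\begin{equation}\label{eq:small}
\E_s[h_1h_2u_p(1,3)u_p(2,3)]\lessapprox\frac{\kappa\,\omega(p)^2}{100},\qquad
\bigl|\E_s[h_1h_2u_p(1,2)]\bigr|\lessapprox\frac{\kappa\,\omega(p)}{10}.
\end{equation}
The second follows from the first by averaging over $\sigma^1$ and then applying Cauchy--Schwarz.

\subsection{Integrating by Parts in Two Ways}

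Define
\[
\Lambda(p)=\E_s\bigl[h_1^2u_p(1,1)-h_1h_2u_p(1,2)\bigr],\qquad
\Xi=\E_s\bigl[h_1\,h^\top A_{zp}\sigma^1/\sqrt n\bigr].
\]
Lemma \ref{lem:stein}, with $r=1$, $F=h_1$ and $x=h/\sqrt n$, gives $\Xi\approx\Lambda(p)$. We can instead integrate by parts in $h$. Since $\nabla_hh_1=\sigma^1/\sqrt n$ and
\[
\nabla_h\log G_s(\sigma^1)=-s\bigl(h_1\sigma^1-\langle h(\sigma)\sigma\rangle_s\bigr)/\sqrt n,
\]
this gives $\beta\Xi=\E_su_{zp}(1,1)-s\Lambda(zp)$. Therefore
\begin{equation}\label{eq:two}
\beta\Lambda(p)\approx L(zp)-s\Lambda(zp).
\end{equation}
Next, the product rule with $r=2$ and $F=h_1h_2$ gives
\begin{equation}\label{eq:Lpq}
\begin{split}
\Lambda(pq)\approx{}&\kappa L(pq)-L(p)\,\E_s[h_1h_2u_q(1,2)]-L(q)\,\E_s[h_1h_2u_p(1,2)]\\
&+2\,\E_s[h_1h_2u_p(1,3)u_q(2,3)].
\end{split}
\end{equation}
By \eqref{eq:omega} and Cauchy--Schwarz, $|L(pq)|+|\Lambda(pq)|\lessapprox CN(p)N(q)$. Apply \eqref{eq:two} to $p$ and to $p^2$, writing $zp=zp\cdot1$ and $zp^2=zp\cdot p$. Since $N(1)=1$ and $\beta\ge1/B$, we obtain
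\begin{equation}\label{eq:upper}
|\Lambda(p)|\lessapprox CN(zp),\qquad|\Lambda(p^2)|\lessapprox CN(p)N(zp).
\end{equation}

Write $v=L(p)$ and $\omega=\omega(p)$. By \eqref{eq:omega}, \eqref{eq:small} and \eqref{eq:Lpq},
\[
\Bigl|\frac{\Lambda(p)}\kappa-v\Bigr|\lessapprox\frac\omega{10},\qquad
\frac{\Lambda(p^2)}\kappa\lessapprox v^2-\omega^2+\frac{|v|\omega}5+\frac{\omega^2}{50}\le1.1\,v^2-0.88\,\omega^2 .
\]
Combining these with \eqref{eq:upper} and $\kappa\ge1/(2s)$ gives
\[
v^2\lessapprox\frac{\omega^2}{50}+CN(zp)^2,\qquad\omega^2\lessapprox\frac54v^2+CN(p)N(zp).
\]
Hence $N(p)^2\lessapprox CN(p)N(zp)+CN(zp)^2$, and so $N(p)\lessapprox C_0N(zp)$. The constant $C_0$ depends only on $s$ and $B$. \qed

\section{Proof of Theorem \ref{thm:mle}}\label{app:mle}

\begin{lemma}[Anticoncentration of the energy]\label{lem:anti}
Let $J$ be an interval of length $\ell\sqrt n$ that may depend on $A$. Then $\Pr[H(\sigma)\in J,\ \mu(\sigma)\le e^{-\alpha n}]\le C\sqrt\ell+e^{-cn}$.
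\end{lemma}
\begin{proof}
We work in the space of symmetric matrices with the Frobenius inner product. Let $g=\sqrt{n/2}\,A$ and $x=x(\sigma)=\sigma\sigma^\top/\sqrt{2n}$. Then $g$ is a standard Gaussian vector, $\|x\|^2=n/2$ and $H(\sigma)=g\cdot x$. Let $g'$ be a standard Gaussian vector independent of $(g,\sigma)$, and put
\[
\lambda=\alpha/4,\qquad y=\lambda x+\sqrt\lambda\,g',\qquad w=\beta g+y .
\]
The joint density of $(g,\sigma,w)$ is proportional to
\[
\nu(\sigma)e^{w\cdot x}\cdot e^{-\Psi_w(g)},\qquad
\Psi_w(g)=\frac{\|g\|^2}2+\frac{\|w-\beta g\|^2}{2\lambda}+\log Z(g).
\]
So $g$ and $\sigma$ are independent given $w$, and $\sigma$ has conditional law $\pi_w\propto\nu(\sigma)e^{w\cdot x}$.

Let $\bar x$ be the mean of $x$ under $\mu$. Jensen's inequality gives $\pi_w(\sigma)\le\mu(\sigma)e^{y\cdot(x-\bar x)}$. Given $(g,\sigma)$, the exponent is Gaussian with mean at most $\lambda n$ and variance at most $2\lambda n$. Hence, except with probability $e^{-cn}$, a sample with $\mu(\sigma)\le e^{-\alpha n}$ is \emph{light}, meaning that $\pi_w(\sigma)\le e^{-\alpha n/2}$. Given $(g,w)$, draw $\sigma^1$ and $\sigma^2$ independently from $\pi_w$, and let $u=x(\sigma^1)-x(\sigma^2)$. By Cauchy--Schwarz,
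\begin{equation}\label{eq:pair}
\Pr[H(\sigma)\in J,\ \sigma\text{ light}]^2\le\Pr\bigl[|g\cdot u|\le\ell\sqrt n,\ \sigma^1\text{ light}\bigr].
\end{equation}

Let $\Sigma_w=\E[\operatorname{Cov}_\mu(x)\mid w]$, which has trace at most $n/2$. Let $V$ be spanned by $x(\sigma^2)$ and the eigenvectors of $\Sigma_w$ with eigenvalue above $1/\gamma$. Then $\dim V\le\gamma n$. By Lemma \ref{lem:count}, the probability that $\sigma^1$ is light and $\dist(x(\sigma^1),V)^2\le\epsilon n/2$ is at most $e^{-\alpha n/4}$. When the distance is larger, there is a unit vector $v\perp V$, determined by $(w,\sigma^1,\sigma^2)$, with $u\cdot v\ge\sqrt{\epsilon n/2}$.

Condition on such a triple $(w,\sigma^1,\sigma^2)$. The density of $g$ is still proportional to $e^{-\Psi_w}$. Let $\varphi$ clip a real number to $[-\ell\sqrt n,\ell\sqrt n]$. Two integrations by parts along $v$ give
\begin{gather*}
(u\cdot v)\Pr\bigl[|g\cdot u|\le\ell\sqrt n\bigr]=\E[\varphi(g\cdot u)\,\partial_v\Psi_w]\le\ell\sqrt n\,\bigl(\E(\partial_v\Psi_w)^2\bigr)^{1/2},\\
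\E(\partial_v\Psi_w)^2=\E\,\partial_v^2\Psi_w=1+\beta^2/\lambda+\beta^2\,v\cdot\Sigma_wv\le1+B^2/\lambda+B^2/\gamma .
\end{gather*}
So the right-hand side of \eqref{eq:pair} is at most $C\ell+e^{-\alpha n/4}$.
\end{proof}

To prove the theorem, let $b=\beta+t/\sqrt n$. The log-likelihood is concave, so $\hat\beta_{\rm ML}>b$ implies $\mu_b(\sigma)/\mu_\beta(\sigma)\ge1$. This ratio has mean one, so it exceeds $t$ with probability at most $1/t$. It lies in $[1,t]$ only if $H(\sigma)$ lies in an interval of length $\sqrt n(\log t)/t$ determined by $A$. By Lemma \ref{lem:anti},
\[
\Pr[\hat\beta_{\rm ML}>b,\ \mu(\sigma)\le e^{-\alpha n}]\le1/t+C\sqrt{(\log t)/t}+e^{-cn}.
\]
The same argument applies to $b=\beta-t/\sqrt n$. \qed

\section{Applications and Lower Bounds}\label{app:appl}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
For $\nu=\one_S$, direct differentiation gives
\[
\frac d{db}\Ent(\mu_b)=-b\Var_{\mu_b}(H),\qquad\frac d{db}\frac{\log Z_b}b=-\frac{\Ent(\mu_b)}{b^2}.
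\]
Also $b^{-1}\log Z_b\to\max_SH$ as $b\to\infty$.

For part 1, choose $b'$ with $\max I<b'<\beta_f$. For $\beta\in I$,
\[
-\log\max_\sigma\mu_\beta(\sigma)=\beta\int_\beta^\infty\frac{\Ent(\mu_b)}{b^2}\,db\ge(1-\beta/b')\Ent(\mu_{b'}).
\]
So the left-hand side has mean at least $2\alpha n$ for some $\alpha>0$ and all large $n$, uniformly on $I$. Choose $B$ with $I\subseteq[1/B,B]$. The left-hand side is $Bn$-Lipschitz in $A$, so it exceeds $\alpha n$ with probability $1-e^{-cn}$. Theorems \ref{thm:main} and \ref{thm:mle} now apply.

For part 2, let $b_0=\min I$, and pass to a subsequence on which $\mathsf h_n(b_0)\to0$. Then
\[
\int_I\E\Var_{\mu_b}(H)\,db\le n\,\mathsf h_n(b_0)/b_0=o(n).
\]
The two relative entropies between the laws of $(A,\sigma)$ at $b_1<b_2$ add up to $(b_2-b_1)\int_{b_1}^{b_2}\E\Var_{\mu_b}(H)\,db$. For fixed $t$, the interval $I$ contains $\Theta(\sqrt n)$ disjoint intervals of length $3t/\sqrt n$. For one of them this sum is $o(1)$. By Pinsker's inequality, every estimator errs by more than $t/\sqrt n$ with probability at least $1/2-o(1)$ at one of its two endpoints.
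\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sat}]
Let $\tilde\mu$ be the untruncated model, let $a=2\alpha=e^{-12B-1}$, and suppose $\|A\|\le3$. The function $H_0=H-\frac12\tr A$ satisfies $|H_0|\le3n$. Fix $\sigma$ and flip each coordinate independently with probability $a$. The resulting law has entropy at least $na\log(1/a)$. Under this law the mean of $H_0$ is $(1-2a)^2H_0(\sigma)\ge H_0(\sigma)-12an$. The Gibbs variational principle gives
\[
-\log\tilde\mu(\sigma)\ge na\bigl(\log(1/a)-12B\bigr)=2\alpha n .
\]
The law of $A$ is invariant under conjugation by diagonal sign matrices, so $\E\tilde\mu(S)=|S|2^{-n}\ge e^{-\eta n}$. By \eqref{eq:mass} with $x=\eta n$ and $t=B\sqrt\eta\,n$, we have $\tilde\mu(S)\ge e^{-6B\sqrt\eta\,n}=e^{-\alpha n}$ with probability $1-e^{-cn}$. Since $\mu\le\tilde\mu/\tilde\mu(S)$, the first claim follows.

Now take a formula with $k$ distinct variables in each clause and $1\le d\le2^k/(ek)$. It has at most $nd/k$ clauses, and each shares variables with at most $kd-1$ others. With $x=1/(kd)$ we have $2^{-k}\le x(1-x)^{kd-1}$. Under this condition the Lov\'asz Local Lemma \cite[Lemma 5.1.1]{AS16} shows that a uniform assignment satisfies the formula with probability at least $(1-x)^{nd/k}\ge e^{-2n/k^2}\ge e^{-\eta n}$.
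\end{proof}

Finally, without an entropy condition, an unknown weight can imitate any higher temperature exactly.

\begin{proposition}\label{prop:stable}
For every $\nu$ and $0<\beta<\beta'$ there is a random weight $\nu'$, independent of $A$ and with the same support as $\nu$, such that $(A,\sigma)$ has the same law under $(\nu',\beta')$ as under $(\nu,\beta)$.
\end{proposition}
\begin{proof}
Let $\vartheta=\beta/\beta'$, and let $X_\sigma$ be independent positive stable variables with $\E e^{-tX_\sigma}=e^{-t^\vartheta}$. Put $\nu'(\sigma)=X_\sigma\nu(\sigma)^{1/\vartheta}$ and $y_\sigma=\nu(\sigma)^{1/\vartheta}e^{\beta'H(\sigma)}$. Given $A$,
\[
\E\frac{X_\sigma y_\sigma}{\sum_\tau X_\tau y_\tau}
=\int_0^\infty\vartheta\,y_\sigma^\vartheta\,t^{\vartheta-1}\exp\Bigl(-t^\vartheta\sum_\tau y_\tau^\vartheta\Bigr)dt
=\frac{y_\sigma^\vartheta}{\sum_\tau y_\tau^\vartheta}=\mu_\beta(\sigma).\qedhere
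\]
\end{proof}

\end{document}
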